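# IMPULSE NOISE REMOVAL WITH COST INDEPENDENT OF THE SMOOTHING PARAMETER

Claude

*Autonomous unpublished manuscript*

Two-phase methods remove impulse noise by minimizing a functional with potential $\sqrt{t^2+\alpha}$. Small values of $\alpha$ are preferred, but the condition number can then grow like $\alpha^{-3/2}$. We assume that the first phase treats the pixels independently, and that each pixel has probability at least $\kappa>0$ of being flagged, of being kept as black, and of being kept as white. The original image is arbitrary and the noise ratio may be close to one. Under these assumptions we prove that the restored value of a pixel depends exponentially weakly on distant pixels, at a rate independent of $\alpha$. It is also Lipschitz in $\sqrt\alpha$, with a random constant whose moments are bounded independently of the image size. Consequently, the minimizer for an image of $n$ pixels can be computed to accuracy $\varepsilon$ in $O(n\,\mathrm{polylog}(1/\varepsilon))$ expected operations, uniformly in $\alpha$.

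*Keywords:* image processing, impulse noise, edge-preserving regularization, conjugate gradient method, complexity analysis, decay of boundary influence

*Classification:* 90C25, 68U10, 68Q25, 60K35

## 1. INTRODUCTION

Impulse noise destroys a random set of pixels and leaves the others intact. The two-phase method of Chan, Ho and Nikolova [10] first locates the destroyed pixels and then fills them in by convex minimization. This paper studies how the result and the cost of the second phase depend on the smoothing parameter.

### 1.1. Review of the two-phase method

Let $\mathcal A\subset\mathbb Z^2$ be a rectangle of $n$ pixels, with edges between nearest neighbours. The first phase returns a set $\mathcal N$ of ***flagged*** pixels. Every other pixel $v$ is ***kept***, with a value $y_v\in\{0,\dots,S\}$. As in [6, 15], the second phase minimizes

$$F_\alpha(u):=2\sum_{\text{edges }vw\text{ meeting }\mathcal N}\varphi_\alpha(u_v-u_w),\qquad \varphi_\alpha(t):=\sqrt{t^2+\alpha},\tag{1}$$

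subject to $u=y$ outside $\mathcal N$. If some pixel is kept, the minimizer $u_\alpha$ is unique and has values in $[0,S]$. Otherwise we put $u_\alpha:=0$, and all algorithms return $0$.

### 1.2. Background of complexity and locality estimates

Kimiaei and Rostami [15] minimize (1) by conjugate gradient (CG) methods. They obtain a linear operation count by treating the number of iterations as a constant, and their experiments place the best $\alpha$ between machine precision and $0.15$. It is natural to ask whether the cost stays linear, and the restored image stable, over such a range.

The standard estimates deteriorate as $\alpha\to0$, because $\varphi_\alpha''$ varies between orders $\alpha$ and $\alpha^{-1/2}$. In practice one uses continuation in $\alpha$ [9, 14]. The dual of (1) is a convex flow problem, and general methods for such problems have cost $n^{1+o(1)}$ [11].

The deterioration can be real. Take a flagged row between a black row and a white row. The Hessian at $u=S/2$ has weights $\alpha^{-1/2}$ along the row and weights of order $\alpha$ across it. A perturbation therefore travels a distance of order $\alpha^{-3/4}$, although every flagged pixel has kept neighbours.

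We show that randomness prevents this. For $\alpha=0$, the level sets of a minimizer are Ising ground states [8], here in a random field. In the plane such a field destroys long-range order [13, 3]. For identically distributed Gaussian fields, Aizenman and Peled [2] proved polynomial decay of boundary influence. Ding and Xia [12] and Aizenman, Harel and Peled [1] proved exponential decay.

These results leave two obstacles. Our field is discrete, and its law changes from pixel to pixel with the image. Moreover, for $\alpha>0$ the levels are coupled, and the limit $\alpha\to0$ has to select one of many total variation minimizers.

**Contribution.** Under assumptions (H1) and (H2) below, we prove exponential locality of $u_\alpha$ and its Lipschitz dependence on $\sqrt\alpha$, both uniformly in $\alpha$ and $n$. We deduce a linear operation count independent of $\alpha$, and an iteration bound for safeguarded CG methods independent of $\alpha$ and $n$.

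**Organization.** Section 2 gives the algorithm and the results. Section 3 treats the level problems, and Section 4 passes to $\alpha>0$. Section 5 contains the complexity analysis and Section 6 some concluding remarks.

**Notation.** We write $|v|$ for the maximum norm, $B(v,d)$ for the square of radius $d$ around $v$, and $B_d:=B(0,d)$. Unless stated otherwise, $C,c>0$ depend only on $\kappa$ and $S$.

## 2. LOCAL RESTORATION ALGORITHM AND MAIN RESULTS

The state of a pixel is either "flagged" or "kept with value $y_v$". We make two assumptions.

**(H1)** The states of the pixels are independent. They need not be identically distributed.

**(H2)** There is $\kappa>0$ such that each pixel has probability at least $\kappa$ of each of the states "flagged", "kept with value $0$" and "kept with value $S$".

For any original image, these assumptions hold in the following two models.

- Salt-and-pepper noise, where the first phase misses each impulse independently with a fixed probability in $(0,1)$, however small.
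- Gaussian plus impulse noise (cf. [7]), where the values are rounded and clipped to $\{0,\dots,S\}$ and the impulses are located exactly.

Assumption (H2) fails for a perfect detector on an image with no other noise.

For $z\in[0,S]^{\mathcal A}$, let $u_\alpha^{z,d}(v)$ be the value at $v$ of the minimizer of (1) when all pixels outside $B(v,d)$ are fixed at $z$. The choice $z=u_\alpha$ gives $u_\alpha(v)$.

**Theorem 2.1.** Suppose that (H1) and (H2) hold. For each pixel $v$ there is a random radius $\mathcal R_v\ge1$, not depending on $\alpha$, with $\mathbb P(\mathcal R_v>d)\le Ce^{-cd}$ and the following properties.

(i) For all $\alpha>0$, all $d\ge \mathcal R_v$ and all $z,z'\in[0,S]^{\mathcal A}$,
$$|u_\alpha^{z,d}(v)-u_\alpha^{z',d}(v)|\le e^{-cd}\|z-z'\|_\infty .$$

(ii) For all $\alpha,\alpha'>0$,
$$|u_\alpha(v)-u_{\alpha'}(v)|\le C\mathcal R_v^7\,|\sqrt\alpha-\sqrt{\alpha'}|.$$

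In particular, the root mean square distance from $u_\alpha$ to its limit as $\alpha\to0$ is at most $C\sqrt\alpha$ in expectation, for every image size. This order is sharp: a flagged pixel whose neighbours are kept with values $0,0,0,S$ has $u_\alpha\sim\sqrt{\alpha/8}$.

Part (i) suggests the following method, which does not need to know $\kappa$.

**Algorithm 1: LRA (local restoration algorithm)**

*Input:* $\mathcal N$, $y$, $\alpha>0$, $\varepsilon\in(0,1/2)$. *Output:* $\hat u$.

For each $v\in\mathcal N$, start with $d:=1$ and proceed as follows.

1. Let $m$ be the number of edges meeting $B(v,d)$, and put $\alpha':=\max\{\alpha,\varepsilon^2/(24m^{5/2})^2\}$.
2. Compute $u^{0,d}_{\alpha'}(v)$ and $u^{S,d}_{\alpha'}(v)$ within $\varepsilon/8$ by the ellipsoid method.
3. If the computed values differ by at most $\varepsilon$, let $\hat u(v)$ be their mean. Otherwise double $d$ and return to line 1.

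**Theorem 2.2.** Algorithm 1 always returns $\hat u$ with $\|\hat u-u_\alpha\|_\infty\le\varepsilon$. Under (H1) and (H2), its expected number of arithmetic operations and square roots is at most $Cn\,(\log(2/\varepsilon))^{C}$ for every $\alpha>0$.

Next consider any CG method, such as the hybrid method of [15], with Wolfe steps, a starting point in $[0,S]^{\mathcal N}$, and two safeguards. The direction $d_k$ is replaced by the negative gradient $-g_k$ unless $-g_k^Td_k\ge\gamma\|g_k\|\|d_k\|>0$, where $\gamma\in(0,1]$ is fixed. Each new iterate is truncated to $[0,S]$.

**Theorem 2.3.** Suppose that (H1) and (H2) hold, $\alpha>0$ and $\varepsilon\in(0,1/2)$. Apply such a method to $F_{\max\{\alpha,\varepsilon^2\}}$. Then its iterates satisfy
$$\tfrac1n\,\mathbb E\|u^{(k)}-u_\alpha\|_2^2\le C\varepsilon^2\qquad\text{for all }k\ge\varepsilon^{-6}.$$
Here $C$ depends only on $\kappa$, $S$, $\gamma$ and the Wolfe parameters.

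## 3. BOUNDARY INFLUENCE IN THE LEVEL PROBLEMS

An ***environment*** consists of a subgraph of the square lattice with vertex set $\mathbb Z^2$, and of the law of independent fields $h_v\in\{-5,0,5\}$. Each of the three values must have probability $p_v(\cdot)\ge\kappa$. For a finite set $\Lambda$ and $\sigma:\mathbb Z^2\to\{0,1\}$, put
$$H_h(\sigma):=\sum_{vw\text{ meeting }\Lambda}|\sigma_v-\sigma_w|-\sum_{v\in\Lambda}h_v\sigma_v .$$
For $b\in\{0,1\}$, a ***$b$-ground state*** minimizes $H_h$ subject to $\sigma=b$ outside $\Lambda$. Let $E^b_\Lambda$ be its energy, and let $X_\Lambda:=E^0_\Lambda-E^1_\Lambda$. A field $\pm5$ forces the value of $\sigma_v$. For $h\le h'$ we have, term by term,
$$H_h(\sigma\wedge\sigma')+H_{h'}(\sigma\vee\sigma')\le H_h(\sigma)+H_{h'}(\sigma').\tag{2}$$
Hence least and greatest ground states exist, and they are nondecreasing in the field and in the boundary values.

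Let $\theta^b_\Lambda(v)$ be the minimal energy with $\sigma_v=1$ minus the minimal energy with $\sigma_v=0$, both computed with $h_v=0$ and boundary value $b$. The ***influence*** at $v$ is $I_\Lambda(v):=\theta^0_\Lambda(v)-\theta^1_\Lambda(v)$. The definitions and monotonicity give three facts.

- The thresholds $\theta^1\le\theta^0$ are integers in $[-4,4]$ and do not depend on $h_v$. The interval $[\theta^1,\theta^0]$ can only grow when $\Lambda$ shrinks.
- As a function of $h_v$, the quantity $X_\Lambda$ equals $(h_v-\theta^1)_+-(h_v-\theta^0)_+$ plus a constant. So it is nondecreasing, with total increase $I_\Lambda(v)$.
- The set $D_\Lambda(h):=\{v\in\Lambda:\theta^1<h_v<\theta^0\}$ consists of the sites equal to $1$ in every $1$-ground state and to $0$ in every $0$-ground state. At these sites $h_v=0$, $\theta^0\ge1$ and $I_\Lambda\ge1$.

On the annulus $A:=B_{2\ell}\setminus B_\ell$, let $E^{ab}$ be the minimal energy with value $a$ on $B_\ell$ and value $b$ outside $B_{2\ell}$. Define
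$$T_\ell:=E^{10}+E^{01}-E^{00}-E^{11},\qquad \tau(\ell):=\sup\mathbb E\,T_\ell ,$$
where the supremum is over all environments. It is finite, since $0\le T_\ell\le C\ell$.

The surface tension $T_\ell$, its relation to $X$, and the choice of a regular scale below follow [2]. Comparing disagreement before and after a monotone perturbation is an idea of [12]. The expectation that interfaces gain energy at every scale goes back to Binder [4].

**Lemma 3.1.** In every environment, $\sum_{v\in B_r}\mathbb E\,I_{B(v,3r)}(v)\le Cr\,\tau(r)$.

P r o o f . Put
$$\xi_v:=\frac{\mathbf 1\{h_v=5\}}{p_v(5)}-\frac{\mathbf 1\{h_v=-5\}}{p_v(-5)},\tag{3}$$
and let $Z:=\sum_{v\in B_r}\xi_v$ and $X:=X_{B_{2r}}$. Then $\mathbb E[XZ]=\sum_{v\in B_r}\mathbb E I_{B_{2r}}(v)$.

Given the field outside $B_r$, the variable $X$ lies between its values for $h\equiv-5$ and $h\equiv5$ on $B_r$. These values differ by $T_r$. Since $Z$ is centred and independent of the outer field, $\mathbb E[XZ]\le\mathbb ET_r\,\mathbb E|Z|\le Cr\tau(r)$. Finally, $B(v,3r)\supset B_{2r}$ for $v\in B_r$. □

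**Lemma 3.2.** There are $T_\ell$ simple paths in $D:=D_A(h)$ crossing $A$ such that:

(a) each site lies on at most four of them;

(b) if $h'\ge h$ or $h'\le h$, then at most $|X_A(h')-X_A(h)|$ of them contain a site outside $D_A(h')$.

P r o o f . Let $\sigma^*$ be the least $1$-ground state, and let $\sigma_*$ be its minimum with the greatest $0$-ground state. By (2), $\sigma_*$ is a $0$-ground state, and $E^{10},E^{01}$ are attained between $\sigma_*$ and $\sigma^*$. On $A$ we have $\sigma^*-\sigma_*=\mathbf 1_D$.

Contract $B_\ell$ to a vertex $\mathsf i$ and the exterior to a vertex $\mathsf o$. In the graph induced on $D\cup\{\mathsf i,\mathsf o\}$, let $\partial Y$ be the edge boundary of $Y$. The energy of $\sigma_*+\mathbf 1_Y$ is $E^{00}+|\partial Y|-\beta(Y)$, for an additive integer function $\beta$. For $Y\subset D$, raising $Y$ in $\sigma_*$ costs $|\partial Y|-\beta(Y)\ge0$, and lowering $Y$ in $\sigma^*$ costs $|\partial Y|+\beta(Y)\ge0$.

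By the max-flow min-cut theorem [18], there are integer flows $j$ with $|j|\le1$ and net outflow $\beta(v)$ at each $v\in D$. Let $m_{\mathsf i}$ be the minimum of $|\partial Y|-\beta(Y\cap D)$ over sets containing $\mathsf i$ but not $\mathsf o$, and define $m_{\mathsf o}$ symmetrically. The outflow of $\mathsf i$ ranges from $-m_{\mathsf o}-\beta(D)$ to $m_{\mathsf i}$. The length of this range is $T_\ell$.

Take $j,j'$ at the lower and upper ends of the range. Decompose $j'-j$, without cancellation, into cycles and $T_\ell$ unit paths from $\mathsf i$ to $\mathsf o$. The two costs above are the sums of $1-j_e$ over the edges leaving $Y$ and entering $Y$, respectively. Since $1-j_e\ge(j'_e-j_e)_+$, each cost is at least the number of paths meeting $Y$. For a single site the two costs add up to at most $8$, which gives (a).

Let $h'\ge h$ and $Y:=D\setminus D_A(h')$. If $\sigma'$ is the greatest $0$-ground state for $h'$, then $\sigma^*\wedge\sigma'=\sigma_*+\mathbf 1_Y$. By (2),
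$$H_h(\sigma_*+\mathbf 1_Y)+E_A^1(h')\le E_A^1(h)+E_A^0(h').$$
So raising $Y$ costs at most $X_A(h')-X_A(h)$. For $h'\le h$, argue in the same way with the least $1$-ground state $\sigma'$ for $h'$ and with $\sigma'\vee\sigma_*=\sigma^*-\mathbf 1_Y$. □

**Theorem 3.3.** We have $\tau(\ell)\le C\ell^{-2}$.

The idea of the proof is that, along the paths of Lemma 3.2, an interface can gain a fixed amount of energy at every scale, whereas its total gain is bounded.

P r o o f . Suppose that $\ell^2\tau(\ell)$ is unbounded. Then there are arbitrarily large $\ell$ with $N:=\tau(\ell)>0$ and $r^2\tau(r)\le\ell^2N$ for all $r\le\ell$. For such $\ell$, Lemma 3.1 and a covering give
$$\sum_{v\in B_{2\ell}}\mathbb E I_{B(v,R)}(v)\le C(\ell/R)^3\,\ell N\qquad(3\le R\le\ell).\tag{4}$$
The parameters $\nu,s_i,M,K,J$ below do not depend on $\ell$, which is taken large at the end.

**Step 1: strands.** Choose an environment with $\mathbb ET_\ell\ge N/2$. Put
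$$\Omega:=\{1.4\ell\le|v|\le1.6\ell\},\qquad\Omega':=\{1.3\ell\le|v|\le1.7\ell\}.$$
Each path of Lemma 3.2 has a subpath in $\Omega$ whose ends differ by at least $\ell/6$ in some coordinate. Call the path a ***strand*** if this holds for the horizontal coordinate. After exchanging the axes if necessary, the expected number of strands is at least $N/4$. By (4),
$$V:=\sum_{v\in\Omega'}\mathbb EI_A(v)\le C\ell N .$$

**Step 2: scales.** Let $R_0:=\lfloor\ell/10\rfloor$ and $R_{i+1}:=\lfloor s_iR_i\rfloor$ for $i<\nu$. Call $v\in\Omega'\cap D_A(h)$ ***$i$-bad*** if $I_{B(v,R_i)}(v)\ne I_{B(v,R_{i+1})}(v)$. The influence is a monotone integer in $[0,8]$, so a site is $i$-bad for at most eight indices. Fix $i<\nu$ for which the expected number of $i$-bad sites is at most $8V/\nu$, and call these sites bad.

Let $R:=\lfloor R_i/10\rfloor$, and tile the plane by translates of $B_R$. For each tile $P$ meeting $\Omega$, let $P^+$ and $\Lambda_P$ be the concentric squares of radii $3R$ and $4R$. For $v\in P^+$ we have $B(v,R)\subset\Lambda_P\subset B(v,R_i)\subset A$. Hence (4) gives
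$$\sum_P\sum_{v\in P^+}\mathbb EI_{\Lambda_P}(v)\le M\ell N,\qquad M:=C(s_0\cdots s_{i-1})^{-3}.\tag{5}$$
The integer $\nu$ will depend only on $\kappa$. The integers $K,J$ will depend only on $\kappa$ and $M$. We may therefore define $s_0,s_1,\dots$ recursively, so small that $7K^240^JR_{i+1}\le R$ whichever index $i$ is selected.

**Step 3: cells.** Put $a_m:=40^mR_{i+1}$. For $1\le m\le J$, write $a:=a_m$ and $b:=K^2a$, and tile the plane by cells of width $a$ and height $b$. To each cell meeting $\Omega$, attach the concentric $3a\times3b$ rectangle $Q$, and a tile $P$ that meets the cell inside $\Omega$. Each site lies in at most nine rectangles $Q$.

Let $n_Q$ be the number of strands visiting the cell. Each of them has at least $a$ sites in $Q$. Each strand visits at least $\ell/(6a)$ cells, so $\sum_Q\mathbb En_Q\ge\ell N/(24a)$.

Let $Z:=\sum_{v\in Q}\xi_v$, with $\xi_v$ as in (3). The symmetry $h\mapsto-h$, $\sigma\mapsto1-\sigma$ reverses the sign of $Z$. It preserves $I$, $D$ and the conclusions of Lemma 3.2. So we may assume that
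$$\sum_Q\mathbb E[n_Q;\,Z\le0]\ge\frac{\ell N}{48a}\tag{6}$$
for at least $J/2$ values of $m$. Fix such an $m$.

**Step 4: perturbation of one rectangle.** Fix $Q$, and put $\Delta:=|Q|^{-1/2}=1/(3Ka)$. Let $U_v$, $v\in Q$, be independent and uniform on $[0,1]$. For $0\le t\le\Delta$, obtain $h^t$ by raising $h_v$ to the next value whenever $h_v<5$ and $U_v\le t/p_v(h_v)$. Write $h':=h^\Delta$.

The law of $h^t$ has density $\prod_{v\in Q}(1+t\xi_v)\le e^{tZ}$ with respect to the law of $h$. Put $\zeta:=|Q|^{1/2}/\kappa^2$ and $L:=e^{3/\kappa^2}$. For every $f\ge0$,
$$\mathbb E[f(h^t);\,Z(h^t)\le3\zeta]\le L\,\mathbb Ef(h).\tag{7}$$

Let $\mathcal E:=\{Z(h')\le2\zeta\}$ and $\mathcal E^+:=\{Z(h')\le3\zeta\}$. One raise increases $Z$ by at most $1/\kappa$, so $\mathbb E[Z(h')-Z(h)\mid h]\le\zeta$. Thus $\mathbb P(\mathcal E\mid h)\ge1/2$ whenever $Z(h)\le0$.

The time of a raise at $v$ has density $2$, and the raise increases $X_A$ by at most $I_A(v)$. Resampling the field at $v$ leaves $I_A(v)$ unchanged and changes $Z$ by at most $2/\kappa\le\zeta$. Therefore (7) yields
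$$\mathbb E[X_A(h')-X_A(h);\,\mathcal E]\le2L\Delta\sum_{v\in Q}\mathbb EI_A(v).\tag{8}$$

Call $v\in Q$ ***ready*** if $v\in D_A(h)\cap D_A(h')$ and $v$ is not bad for $h'$. By Lemma 3.2, the number of ready sites is at least
$$\tfrac a4\big(n_Q-X_A(h')+X_A(h)\big)-\#\{v\in Q:\ v\text{ is bad for }h'\}.$$
From (6)–(8) we obtain
$$\sum_Q\mathbb E[\#\text{ready};\mathcal E]\ge\frac{\ell N}{384}-\frac{3LV}{2K}-\frac{72LV}{\nu}\ge\frac{\ell N}{500},$$
provided that $K$ and $\nu$ exceed a constant depending on $\kappa$. This fixes $\nu$.

Call $v\in Q$ ***active*** if $h_v=0$, $h'_v=5$, and $v$ would be ready if $h'_v$ were reset to $0$. Let $W_Q$ be the number of active sites. Integrating over $U_v$ gives $\mathbb P(v\text{ active},\mathcal E^+)\ge\Delta\,\mathbb P(v\text{ ready},\mathcal E)$. Hence
$$\sum_Q\mathbb E[W_Q;\mathcal E^+]\ge\frac{\ell N}{1500Ka}.\tag{9}$$

**Step 5: the total gain of an interface.** Let $\sigma^0\le\sigma^1$ be the least $0$- and $1$-ground states of $\Lambda_P$. Let $\Gamma_P$ be the subset of $P^+$ on which they differ. There $I_{\Lambda_P}\ge1$, so (5) gives $\sum_P\mathbb E|\Gamma_P|\le M\ell N$. Call a configuration ***admissible*** if it lies between $\sigma^0$ and $\sigma^1$.

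Take a column $\lambda$ within distance $2R$ of the centre of $P$. Let $\bar\eta$ equal $\sigma^1$ on the columns $\le\lambda$ and $\sigma^0$ on the others. Let $G(\lambda,r)$ be the maximum of $H_h(\bar\eta)-H_h(\eta)$ over admissible $\eta$ that differ from $\bar\eta$ only at sites of $P^+$ within distance $r$ of column $\lambda$. It is nonnegative and nondecreasing in $r$.

Given such an $\eta$, let $\eta^-$ equal $\eta$ on the columns $\le\lambda$ and $\sigma^1$ elsewhere. Let $\eta^+$ equal $\sigma^0$ on the columns $\le\lambda$ and $\eta$ elsewhere. Then
$$H_h(\eta)-H_h(\bar\eta)=[H_h(\eta^-)-H_h(\sigma^1)]+[H_h(\eta^+)-H_h(\sigma^0)]+\text{edge terms}.$$
The edge terms come from edges between columns $\lambda$ and $\lambda+1$. Each is at least $-3$, and it vanishes unless the left end of the edge lies in $\Gamma_P$. Both brackets are nonnegative. So $\sum_\lambda G(\lambda,r)\le3|\Gamma_P|$, and the numbers $e_m:=\sum_P\sum_\lambda\mathbb E[G(\lambda,a_{m+1})-G(\lambda,a_m)]$ satisfy
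$$\sum_{m=1}^Je_m\le3M\ell N.\tag{10}$$

Let $\eta_\lambda(h)$ be a maximizer for $G(\lambda,a)$, chosen by a fixed rule. For a given $Q$, use coordinates in which
$$Q=(0,3a]\times(0,3b],\qquad Q^*:=(-5a,8a]\times(-2b,5b]\subset P^+ .$$
For $-3a<\lambda\le6a$, let $\delta_Q(\lambda,h)$ be the largest decrease of $H_h$ obtained by an admissible change of $\eta_\lambda(h)$ inside $Q^*$.

For fixed $P$ and $\lambda$, the relevant rectangles $Q^*$ lie within distance $40a$ of column $\lambda$. They split into a bounded number of families of pairwise nonadjacent rectangles, and within one family the decreases add. Consequently,
$$\sum_Q\sum_\lambda\mathbb E\,\delta_Q(\lambda,h)\le Ce_m.\tag{11}$$

**Step 6: active sites force a gain.** Choose columns $\lambda'\in(-3a,-2a]$ and $\lambda\in(5a,6a]$, and rows $\mu_1\in(-2b,-b]$ and $\mu_2\in(4b,5b]$. Let $\chi$ be the number of sites of $\Gamma_P(h)\cap Q^*$ in these two rows. We claim that
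$$W_Q\le\delta_Q(\lambda,h)+\delta_Q(\lambda',h')+2\chi.\tag{12}$$

Put $\eta:=\eta_\lambda(h)$ and $\eta':=\eta_{\lambda'}(h')$. Within distance $a$ of $Q$ we have $\eta=\sigma^1(h)$ and $\eta'=\sigma^0(h')$. On the columns outside $(-4a,7a]$ we have $\eta\le\eta'$. Also $\{\eta>\eta'\}\cap P^+\subset\Gamma_P(h)$.

On $\Pi:=(-5a,8a]\times(\mu_1,\mu_2]$, replace $\eta$ by $\eta\wedge\eta'$ and $\eta'$ by $\eta\vee\eta'$. The results $\omega,\omega'$ are admissible for $h,h'$, respectively. The sum of the two energies can increase only on edges leaving $\Pi$ with $\eta>\eta'$ at both ends, and by $2$ on each. Hence
$$H_h(\omega)+H_{h'}(\omega')\le H_h(\eta)+H_{h'}(\eta')+2\chi .$$
It remains to lower $H_h(\omega)$ by $W_Q$ through admissible changes inside $Q^*$. Note that $\omega=1$ at each active site, and that $\omega\le\sigma^0(h')$ within distance $a$ of $Q$.

Let $v$ be active, and let $g$ be $h'$ with the value at $v$ reset to $0$. Let $\psi:=\sigma^0(g)$, so that $\sigma^0(h)\le\psi\le\sigma^0(h')$. Put $B:=B(v,R_{i+1})$. For the field $g$, the site $v$ lies in $D_A$ and is not bad. Thus $\theta:=\theta^0_B(v)=\theta^0_{\Lambda_P}(v)\ge1$.

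Let $\psi'$ minimize $H_g$ among the configurations that vanish outside $B$ and equal $1$ at $v$. Then $H_g(\psi\wedge\psi')\ge H_g(\psi')-\theta$, so (2) gives $H_g(\psi\vee\psi')\le H_g(\psi)+\theta$. Therefore $\psi\vee\psi'$ is a $0$-ground state of $\Lambda_P$ for $h'$. It follows that $Y:=\{\psi\ne\sigma^0(h')\}$ is contained in $B$.

Set $\omega$ to zero on $Y$. This change is admissible. Its effect on the energy depends only on sites within distance $a$ of $v$, so we may compute it for $\tilde\omega:=\omega\wedge\sigma^0(h')$. By (2), it equals
$$H_h(\tilde\omega\wedge\psi)-H_h(\tilde\omega)\le H_g(\psi)-H_g(\tilde\omega\vee\psi)\le-\theta\le-1 .$$
All other active sites have $g=5$, so they lie outside $Y$. We can therefore repeat the operation for each active site in turn. This proves (12).

**Step 7: conclusion.** Average (12) over $\lambda,\lambda',\mu_1,\mu_2$, take expectations on $\mathcal E^+$, and sum over $Q$. By (7), (9) and (11),
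$$\frac{\ell N}{1500Ka}\le\frac{Ce_m}{a}+\frac{CM\ell N}{K^2a}.$$
Choose $K$ to be a large multiple of $M$. Then $e_m\ge c\ell N/K$ for at least $J/2$ values of $m$. This contradicts (10) when $J>6MK/c$. □

## 4. UNIFORMITY IN THE SMOOTHING PARAMETER

For each level $k\in\{1,\dots,S\}$, define a field by $h_v:=0$ on $\mathcal N$, $h_v:=5$ at kept pixels with $y_v\ge k$, and $h_v:=-5$ at the other kept pixels. Sites outside $\mathcal A$ are isolated and carry independent uniform fields. By (H1) and (H2), each level gives an environment.

Let $r$ be a multiple of $3$. Call a site $z$ ***regular*** if $I_{B(z,r)}(z)=0$ at every level. Call a site $o$ ***good*** if all sites of $B(o,10r)$ are regular.

A minimizer of (1) satisfies
$$\sum_{w\text{ adjacent to }z}\varphi_\alpha'(u_w-u_z)=0\tag{13}$$
at each free pixel $z$. The ***walk of $u$*** is the random walk on $\mathcal A$ with conductances $c_{zw}:=\varphi''_\alpha(u_w-u_z)$. We shall use
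$$\varphi_\alpha''(t)=\frac{\alpha}{(t^2+\alpha)^{3/2}},\qquad\frac{\alpha}{2(t^2+\alpha)}\le1-|\varphi'_\alpha(t)|\le\frac{\alpha}{t^2+\alpha}.\tag{14}$$

**Lemma 4.1.** There is $c_0=c_0(r,S)>0$ with the following property. Let $o$ be a good pixel and $\alpha>0$. Let $u\in[0,S]^{\mathcal A}$ equal $y$ at the kept pixels of $B(o,10r)$ and satisfy (13) at its flagged pixels. Then the walk of $u$ from $o$ hits a kept pixel before leaving $B(o,10r)$ with probability at least $c_0$.

P r o o f . Let $f(z)$ be the probability of leaving first, starting from $z$. Suppose that $f(o)\to1$ along a sequence of instances. There are finitely many local patterns, so we may assume that the graph and the states in $B(o,10r+1)$ are fixed. We may also assume that $u$ and $f$ converge there. Finally, we may assume that $(x'-x)/\sqrt\alpha$ converges in $[-\infty,\infty]$ whenever $x,x'$ are among these values of $u$ or the integers $0,\dots,S$.

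Write $x\prec x'$ if this limit is $+\infty$, and $x'\preceq x$ otherwise. Then $\preceq$ is a total preorder. An edge from $z$ to $w$ ***rises*** if $u_z\prec u_w$, which is equivalent to $\varphi'_\alpha(u_w-u_z)\to1$. It ***falls*** if its reverse rises, and it is ***stiff*** if it neither rises nor falls.

**Step 1: a test at regular pixels.** Let $z\in B(o,9r)$ be a pixel, let $B:=B(z,r)$, and fix a level $k$. Let $W^-,W^+$ be sets containing $z$ such that, within $B$:

- $W^-$ contains no kept pixel with $y\ge k$, and every edge leaving $W^-$ rises;
- $W^+$ contains no kept pixel with $y<k$, and every edge leaving $W^+$ falls.

We claim that the following two paths from $z$ to the outside of $B$ cannot both exist: one that never falls and whose sites in $B$ lie in $W^-$, and one that never rises and whose sites in $B$ lie in $W^+$.

Since $\theta^0_B(z)=\theta^1_B(z)$, either some $0$-ground state $\sigma$ of $B$ has $\sigma_z=1$, or some $1$-ground state vanishes at $z$. Consider the first case. The set $Y:=W^-\cap\{\sigma=1\}$ contains only flagged pixels. Let $n_1$ and $n_0$ count the edges from $Y$ to $\{\sigma=1\}\setminus Y$ and to $\{\sigma=0\}$. Optimality of $\sigma$ gives $n_0\le n_1$.

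The $n_1$ edges rise. Summing (13) over $Y$ and passing to the limit, we see that all the $n_0$ edges fall. The first path would have to leave $Y$ through one of them, so it does not exist. The second case excludes the second path in the same way.

**Step 2: stiff clusters.** For $z$ and $B$ as above, let $\mathcal K$ be the component of $z$ formed by the stiff edges inside $B$. Suppose that $\mathcal K$ contains no kept pixel. Then no stiff edge leaves $\mathcal K$.

Indeed, choose $k$ with $k-1\preceq u_z\preceq k$, and take $W^-:=\{u\prec u_z\}\cup\mathcal K$ and $W^+:=\{u\succ u_z\}\cup\mathcal K$. A stiff path from $z$ out of $B$ would serve as both paths of Step 1.

**Step 3: no intermediate edges.** We claim that if an edge meeting $B(o,2r)$ is not stiff, then the limits of $u$ at its ends differ.

Suppose that an edge rises from $p$ to $p'$ and that both limits equal $t$. Then $\alpha\to0$. If $t$ is an integer, then $u_{p'}\succ t$ or $u_p\prec t$. Using the symmetry $u\mapsto S-u$, we may therefore assume in all cases that $k-1\prec u_{p'}$ and $t<k$ for some level $k$.

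Let $Y$ consist of the pixels reached from $p'$ by paths that never fall and on which $\lim u=t$. Along these paths $k-1\prec u\prec k$. Suppose that one of them reaches distance $2r+2$ from $p'$. Then its first site at distance $r+1$ contradicts Step 1, with $W^-:=\{u\prec k\}$ and $W^+:=\{u\succ k-1\}$. So $Y\subset B(p',2r+1)$, and $Y$ contains only flagged pixels.

Every edge leaving $Y$ either falls, or rises to a pixel with a larger limit. Sum (13) over $Y$. In the limit we find that the two kinds of edges are equal in number. Hence the sums of $1-|\varphi'_\alpha|$ over the two kinds are equal along the sequence. By (14), the sum over the rising edges is $O(\alpha)$. But the term of the falling edge from $p'$ to $p$, divided by $\alpha$, tends to infinity. This proves the claim.

**Step 4: propagation.** Write $\bar f:=\lim f\le1$, and let $z\in B(o,r)$ satisfy $\bar f(z)=1$. The function $f$ vanishes at kept pixels and is harmonic for the walk at flagged pixels.

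Multiply the harmonic equation by $\sqrt\alpha$. By (14), exactly the stiff edges retain a positive weight in the limit. So $\bar f=1$ on the cluster $\mathcal K$ of $z$, and $\mathcal K$ contains no kept pixel. By Steps 2 and 3, $c_e/\alpha$ has a finite positive limit on every edge leaving $\mathcal K$. Summing the harmonic equations over $\mathcal K$ and dividing by $\alpha$ shows that $\bar f=1$ at all neighbours of $\mathcal K$. In particular, $\bar f=1$ at all neighbours of $z$.

Starting from $o$, we conclude that $B(o,r)$ contains no kept pixel. Some edge leaves $B(o,r)$, since $f(o)>0$. Hence the ground states of $B(o,r)$ equal their boundary values on $\mathcal A$, and $o\in D_{B(o,r)}$. This contradicts the regularity of $o$. □

**Lemma 4.2.** Suppose that (H1) and (H2) hold. There is $\mathcal R_v\ge1$ with $\mathbb P(\mathcal R_v>d)\le Ce^{-cd}$ such that the following holds for all $d\ge\mathcal R_v$ and $\alpha>0$. For every local minimizer in $B(v,d)$ with outer values in $[0,S]$, the walk from $v$ leaves $B(v,d)$ before hitting a kept pixel with probability at most $e^{-cd}$.

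P r o o f . Tile the plane by squares of side $r$, and call a tile good if all its sites are good. By Lemma 3.1 and Theorem 3.3, a tile fails to be good with probability at most $C/r$. The range of dependence, measured in tiles, is bounded by an absolute constant.

There are at most $C^k$ connected families of $k$ tiles containing the tile of $v$. For each family, the probability that at least half of its tiles are not good is at most $2^k(C/r)^{ck}$. Fix $r$ so large that the union bound is at most $2^{-k}$.

Let $\mathcal R_v\ge20r$ be minimal such that, for all $d\ge\mathcal R_v$, every lattice path from $v$ out of $B(v,d)$ contains at least $d/(6r)$ distinct good sites of $B(v,d/2)$. The preceding bound gives the required tail.

Start a trial when the walk is at a good site $o\in B(v,d/2)$ and no trial is running. End the trial when the walk leaves $B(o,10r)$. An escaping walk survives at least $d/(6r(20r+1)^2)$ trials. By Lemma 4.1, it survives each with conditional probability at most $1-c_0$. □

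The next lemma is deterministic.

**Lemma 4.3.** Let $u$ minimize (1), or one of its local versions, with at least one fixed pixel. Let $i_e$ be the unit electrical current from a free pixel $v$ to the fixed pixels, for the conductances $c_e$. If $\epsilon_e>0$ and $\sum_e\epsilon_e\le1$, then
$$\Big|\frac{\partial u_v}{\partial\sqrt\alpha}\Big|\le3\sum_e|i_e|\,\epsilon_e^{-3/2}.$$

P r o o f . Orient the edges. Put $a:=\sqrt\alpha$, $t_e:=\nabla_eu$, $j_e:=\varphi'_\alpha(t_e)$ and $q_e:=1-|j_e|$. Then
$$c_et_e=j_e(1-j_e^2),\qquad ac_e=(1-j_e^2)^{3/2}\ge q_e^{3/2}.$$

By (13), the flow $j$ is conserved at the free pixels. The polytope of such flows lying between $\lfloor j\rfloor$ and $\lceil j\rceil$ is integral [18]. So $j$ is the mean of a random integer flow in this polytope. When $j_e\neq0$, this random flow differs from $\operatorname{sign}j_e$ on $e$ with probability $q_e$. By a union bound, there is a conserved flow $j^\circ$ with $|j^\circ-j|\le1$ and with $j_e^\circ=\operatorname{sign}j_e$ whenever $q_e<\epsilon_e$.

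Put $\rho_e:=c_et_e-2(j^\circ_e-j_e)$. If $q_e<\epsilon_e$, the terms of first order cancel and $|\rho_e|=q_e^2(3-q_e)$. Otherwise $|\rho_e|\le3$. In both cases,
$$|\rho_e|/(ac_e)\le3\epsilon_e^{-3/2}.$$

The Hessian is positive definite, so $u$ is differentiable in $a$. Differentiating (13) shows that the flow $c_e(\nabla_e\dot u-t_e/a)$ is conserved. Let $g$ be the Green function with pole $v$ that vanishes at the fixed pixels, so that $|i_e|=c_e|\nabla_eg|$. Conserved flows are orthogonal to $\nabla g$. Hence
$$\dot u_v=\sum_ec_e\nabla_eg\,\nabla_e\dot u=\frac1a\sum_ec_et_e\nabla_eg=\frac1a\sum_e\rho_e\nabla_eg ,$$
and the bound follows. □

P r o o f  o f  T h e o r e m  2.1. Both statements are trivial if $v$ is kept, so let $v$ be flagged.

(i) Move the outer values along the segment from $z$ to $z'$, and differentiate (13). The derivative of the minimizer is harmonic for its walk. It vanishes at the kept pixels of $B(v,d)$ and equals $z'-z$ outside $B(v,d)$. By Lemma 4.2, its absolute value at $v$ is at most $e^{-cd}\|z-z'\|_\infty$. Integration gives (i). The same representation shows that $u_\alpha^{z,d}(v)$ is nondecreasing in $z$.

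(ii) The current $i_e$ is the expected net number of crossings of $e$ by the walk, and a unit current never exceeds $1$ on an edge [16]. By the strong Markov property, $|i_e|$ is at most the probability that the walk reaches $e$ before being stopped. Let $d_e$ be the distance from $v$ to $e$. By Lemma 4.2, $|i_e|\le Ce^{-cd_e}$ when $d_e>\mathcal R_v$. Lemma 4.3 with $\epsilon_e:=c(1+d_e)^{-3}$ now gives
$$\Big|\frac{\partial u_\alpha(v)}{\partial\sqrt\alpha}\Big|\le C\sum_e(1+d_e)^{9/2}|i_e|\le C\mathcal R_v^7$$
for all $\alpha>0$. □

## 5. COMPLEXITY ANALYSIS

We use the scaled functional $f_\alpha:=\sqrt{1+\alpha}\,F_\alpha$. By (14), the edge weights of its Hessian are at most $C/\sqrt{\min\{\alpha,1\}}$ everywhere. On $[0,S]^{\mathcal N}$ they are at least $c\min\{\alpha,1\}$, and the partial derivatives of $f_\alpha$ are bounded by $C$.

P r o o f  o f  T h e o r e m  2.2. By Lemma 4.3 with $\epsilon_e=1/m$, replacing $\alpha$ by $\alpha'$ changes each local minimizer by at most $\varepsilon/8$. So the computed values are within $\varepsilon/4$ of $u_\alpha^{0,d}(v)$ and $u_\alpha^{S,d}(v)$. These two numbers enclose $u_\alpha(v)$, which proves the error bound. They coincide once $B(v,d)$ covers the image, so the algorithm terminates.

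In a local problem, each free pixel is joined to a fixed one by at most $m$ edges. Hence $f_{\alpha'}$ is strongly convex on the cube, with modulus at least $c\min\{\alpha',1\}/m^2\ge c\varepsilon^2/m^7$. For a convex function of at most $m$ variables with bounded partial derivatives on this cube, the ellipsoid method reaches objective accuracy $\delta$ in $\mathrm{poly}(m,\log(1/\delta))$ operations and evaluations [5]. Line 2 therefore costs $\mathrm{poly}(d,\log(1/\varepsilon))$ operations, whatever $\alpha$ is.

By Theorem 2.1(i), the final radius is at most $2\max\{\mathcal R_v,C\log(2/\varepsilon)\}$. All moments of $\mathcal R_v$ are bounded, and summing over the pixels completes the proof. □

P r o o f  o f  T h e o r e m  2.3. Put $\alpha':=\max\{\alpha,\varepsilon^2\}$. By Theorem 2.1(ii), $\mathbb E\|u_\alpha-u_{\alpha'}\|_2^2\le Cn\varepsilon^2$. Write $w:=u^{(k)}-u_{\alpha'}$ and $\delta_k:=f_{\alpha'}(u^{(k)})-f_{\alpha'}(u_{\alpha'})$.

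The Wolfe and angle conditions are invariant under scaling of the objective. They give a decrease of at least $c\varepsilon\|\nabla f_{\alpha'}(u^{(k)})\|_2^2$ in each step [17, Section 3.2], and truncation does not increase the objective. Convexity gives $\delta_k\le S\sqrt n\,\|\nabla f_{\alpha'}(u^{(k)})\|_2$. Thus $\delta_{k+1}\le\delta_k-c\varepsilon\delta_k^2/n$, and
$$c\varepsilon^2\sum_e(\nabla_ew)^2\le\delta_k\le\frac{Cn}{\varepsilon k}.$$

If a kept pixel lies within graph distance $s$ of $v$, then $w_v^2$ is at most $s$ times the sum of $(\nabla_ew)^2$ over the edges within that distance. The probability that the image has a kept pixel, but none within distance $s$ of $v$, is at most $(1-\kappa)^s$. Therefore
$$\tfrac1n\,\mathbb E\|w\|_2^2\le\frac{Cs^3}{\varepsilon^3k}+S^2(1-\kappa)^s .$$
Take $s:=\lceil2\kappa^{-1}\log(1/\varepsilon)\rceil$ and $k\ge\varepsilon^{-6}$. □

## 6. CONCLUDING REMARKS

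Under (H1) and (H2), the ill-conditioning of (1) as $\alpha\to0$ does not spoil the exponential locality of the restored image or the linear cost of computing it. The image approaches its total variation limit at the sharp rate $\sqrt\alpha$, uniformly in its size.

The constants come from pigeonhole and compactness arguments, and we make no claim about running times on images of ordinary size. We have also not settled the case of a perfect detector on an image with no other noise. Lemmas 4.1 and 4.3 remain valid there, but Lemma 3.1 uses both signs of the field at every pixel.
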